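\documentclass{svproc}
\usepackage{amsmath,amssymb,booktabs,url}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uD}{\overline{D}}
\newcommand{\lD}{\underline{D}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\hel}{\mathrm{hel}}

\begin{document}
\mainmatter
\title{Sharp Asymptotics for the Entropy of Piecewise H\"older and General Graphon Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Asymptotics for the Entropy of Graphon Models}
\institute{}
\maketitle

\begin{abstract}
Let $\Delta_n$ be the difference between the normalized entropy of a $W$-random graph on $n$ nodes and its limit. Loehde-Woolard and Meyer proved that $\Delta_n=O(\log n/n)$ when $W$ is piecewise H\"older with polytope domain. We show that, for every graphon, the upper and lower limits of $n\Delta_n/\log n$ equal the upper and lower rate-distortion dimensions of the latent space in a Hellinger metric. For piecewise H\"older graphons we give explicit bounds whose leading constants are optimal. When the pieces are smooth, we prove that the limit exists and compute it from the jumps and gradients of $W$, with no non-degeneracy assumption. For regular smooth graphons we determine the entropy up to $o(n)$. Applications to block models and geometric graphs follow. Complete proofs are in the appendix.

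\keywords{graph entropy, graphon, rate-distortion dimension, Hellinger distance, Fisher information, graph compression}
\end{abstract}

\section{Introduction}

The entropy of a random graph is, to within one bit, the expected length of its best prefix-free encoding \cite{cover}. For the graph generated by a graphon $W$, the entropy per pair of nodes has a known limit \cite{janson}. The gap $\Delta_n$ between the two measures the cost of not knowing the latent positions of the nodes. Baker et al.\ \cite{baker} proved that $\Delta_n=O(\log n/n)$ for soft random geometric graphs with a H\"older connection function. Loehde-Woolard and Meyer \cite{lm} extended this to graphons that are H\"older on each of finitely many polytopes, and raised the possibility of a stronger result by a different method. Both theorems bound $\Delta_n$ from below only by zero. Matching bounds of order $\log n/n$ were obtained by Vippathalla et al.\ \cite{vcb} for the hard random geometric graph (RGG) on an interval and, for small radii, on a torus.

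In this paper we determine the coefficient of $\log n/n$. For an arbitrary graphon it is a dimension of the latent space, and so $\Delta_n=O(\log n/n)$ holds if and only if this dimension is finite. For the class in \cite{lm} we improve the explicit bound and find the largest possible coefficient. If the graphon is bounded away from $0$ and $1$, this largest coefficient drops by a factor of up to two. For each member of the class with smooth pieces we give an exact formula for the coefficient. For regular smooth graphons we also find the next term. The method is to compare the whole graph with the problem of locating one node when all the others have known positions.

Section~\ref{sec:back} fixes notation and recalls earlier results. Section~\ref{sec:main} states the theorems and applies them to the stochastic block model (SBM) and the RGG. Section~\ref{sec:num} evaluates the bounds in an example, and Section~\ref{sec:conc} discusses what remains open. Appendix~\ref{app} contains the proofs.

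\section{Background}\label{sec:back}

All graphs are simple and have vertex set $\{1,\dots,n\}$. We write $\log$ for the base-2 logarithm and $h$ for the binary entropy function. The symbol $|\cdot|$ denotes both the Euclidean norm and Lebesgue measure.

\subsection{Random Graphs and Graphons}

Let $(\Omega,\mu)$ be a standard Borel probability space. A \emph{graphon} on it is a symmetric measurable map $W:\Omega^2\to[0,1]$. To generate $G=G(n,W)$, draw $X_1,\dots,X_n$ independently from $\mu$. Given these, the edge indicators $E_{ij}$ are independent with means $W(X_i,X_j)$. The model $\mathrm{SBM}(n,v,\Phi)$ has $\Omega=\{1,\dots,K\}$, $\mu=v$ and $W=\Phi$. The model $\mathrm{RGG}(n,d,\tau)$ has $\mu$ uniform on $[0,1]^d$ and $W(x,y)=\mathbf 1\{|x-y|\le\tau\}$.

Whenever regularity of $W$ is discussed, $\Omega\subset\rr^d$ is a closed box of volume one with sides at most $\ell$, and $\mu$ is Lebesgue measure. Following \cite{lm}, we call $W$ \emph{piecewise H\"older with polytope domain} if $\Omega^2$ is partitioned into convex polytopes $A_1,\dots,A_T$ with non-empty interior, each an intersection of open or closed half-spaces, and
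\[|W(z)-W(z')|\le L|z-z'|^\alpha\qquad(z,z'\in A_t,\ 1\le t\le T).\]
Here $0<\alpha\le1$. We put $\rho=\sup W-\inf W$. If $W$ agrees on each $A_t$ with a $C^\infty$ function on $\rr^{2d}$, we call it \emph{piecewise smooth with polytope domain}.

For $p,q\in[0,1]$ let $\hel(p,q)^2=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$. Then
\begin{equation}\label{eq:hel}
(p-q)^2\le \hel(p,q)^2\le 2|p-q|.
\end{equation}
A graphon induces a \emph{Hellinger pseudometric} $\delta$ on $\Omega$ by
\[\delta(x,x')^2=\int_\Omega\hel\big(W(x,y),W(x',y)\big)^2\dd\mu(y).\]
We write $B(x,\eps)=\{x':\delta(x,x')\le\eps\}$.

\subsection{Entropy and Dimension}

The quantity we study is
\[\Delta_n=\frac{H(G(n,W))}{\binom n2}-\iint_{\Omega^2}h(W)\dd\mu\dd\mu.\]
Since the edges are conditionally independent, $\binom n2\Delta_n=I(X_1,\dots,X_n;G)$. Janson \cite[Theorem D.5]{janson} proved that $\Delta_n\to0$ for every $W$. Hatami and Norine \cite{hn} showed that this convergence can be arbitrarily slow. More is known for the two models above.

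\begin{proposition}[Abbe, \cite{abbe}]\label{p:abbe}
For $\mathrm{SBM}(n,v,\Phi)$ we have $\Delta_n=O(1/n)$.
\end{proposition}

\begin{proposition}[Vippathalla et al., \cite{vcb}]\label{p:vcb}
Let $G\sim\mathrm{RGG}(n,d,\tau)$ with $0<\tau<\sqrt d$. Let $\beta$ be the volume of the set of points of $[0,1]^d$ within distance $\tau-\sqrt d/2$ of its center. Then $H(G)\le(1-\beta+o(1))\,dn\log n$, with asymptotic equality when $d=1$.
\end{proposition}

The \emph{rate-distortion function} of $(\Omega,\mu,\delta)$ is
\[R(\eps)=\inf\big\{I(X;\hat X):\ X\sim\mu,\ \E\delta(X,\hat X)^2\le\eps^2\big\},\]
where $\hat X$ takes values in $\Omega$. The upper and lower \emph{rate-distortion dimensions}, in the sense of Kawabata and Dembo \cite{kd}, are
\[\uD(W)=\limsup_{\eps\to0}\frac{R(\eps)}{\log(1/\eps)},\qquad
\lD(W)=\liminf_{\eps\to0}\frac{R(\eps)}{\log(1/\eps)}.\]
When they agree we write $D(W)$.

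\section{Exact Rate of Convergence of the Entropy}\label{sec:main}

We first recall the result to be improved, with its constants regrouped.

\begin{proposition}[Loehde-Woolard and Meyer, \cite{lm}]\label{p:lm}
Let $W$ be piecewise H\"older with polytope domain, and let $\psi(s)=s\log(e/s)$. Let $m=Cn^\gamma$ with $\gamma>0$ and $C\ge L^{1/\alpha}\ell\sqrt{2d}$, and put $\sigma'=L(\ell\sqrt{2d}/m)^\alpha$. Then
\[0\le\Delta_n\le\frac{2d\log m}{n-1}+\ell^{2d}\psi(\sigma')+\frac{4d(T-1)\ell^{2d}\psi(\rho)}{m}+\frac{2\ell S_\Omega}{m}+\frac{\ell^2S_\Omega^2}{m^2},\]
where $S_\Omega$ is the surface area of $\Omega$. The last two terms may be dropped if $\Omega=[0,1]$. In particular $\Delta_n=O(\log n/n)$.
\end{proposition}

Our first theorem is two-sided and makes no assumption on $W$.

\begin{theorem}\label{t:dim}
For every graphon $W$, all $1\le k<n$ and all $0<\eps\le1/2$,
\begin{equation}\label{eq:two}
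(n-k)\min\Big\{R(\eps),\frac{k\eps^2}{2}\Big\}\le\binom n2\Delta_n\le nR(\eps)+12n(n-1)\eps^2\log\frac e\eps .
\end{equation}
Consequently, as identities in $[0,\infty]$,
\[\limsup_{n\to\infty}\frac{n\Delta_n}{\log n}=\uD(W),\qquad \liminf_{n\to\infty}\frac{n\Delta_n}{\log n}=\lD(W).\]
In particular, $\Delta_n=O(\log n/n)$ if and only if $\uD(W)<\infty$.
\end{theorem}

The proof traps $\binom n2\Delta_n$ between $\sum_{k<n}J_k$ and $nJ_{n-1}$. Here $J_k$ is the information about the position of one node carried by its adjacencies to $k$ nodes of known position. The lower half of this comparison is the chain rule argument used for the RGG on the torus in \cite{vcb}. As $J_k$ concerns conditionally i.i.d.\ data, we can then use ideas from Bayesian density estimation. We draw on the Hellinger bounds of Haussler and Opper \cite{ho} and Yang and Barron \cite{yb}, and on the rate-distortion bounds of Jeon and Van Roy \cite{jvr}, which use relative entropy as the distortion.

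Next we return to the class of Proposition~\ref{p:lm}.

\begin{theorem}\label{t:holder}
Let $W$ be piecewise H\"older with polytope domain. For integers $n\ge2$ and $m\ge1$, put $\sigma=L(\ell\sqrt d/m)^\alpha$. Then
\begin{equation}\label{eq:explicit}
\Delta_n\le\frac{2d\log m}{n-1}+2\sigma+\frac{4d(T-1)\rho}{m}.
\end{equation}
If $\eta\le W\le1-\eta$ for some $\eta>0$, the term $2\sigma$ may be replaced by $\sigma^2/(2\eta(1-\eta)\ln2)$. Hence $\Delta_n\le D^*\log n/n+O(1/n)$, where
\[D^*=\begin{cases}
2d/\alpha&\text{in general},\\
\max\{2d,\,d/\alpha\}&\text{if }\eta\le W\le1-\eta,\\
d/\alpha&\text{if }\eta\le W\le1-\eta\text{ and }T=1.
\end{cases}\]
These constants are optimal. For all $d$ and $\alpha$, each of the three classes contains a graphon on $[0,1]^d$ with $\Delta_n\sim D^*\log n/n$.
\end{theorem}

Once $\sigma'\le e/4$, each term of \eqref{eq:explicit} is at most the corresponding term in Proposition~\ref{p:lm}. The H\"older term has lost its logarithm and the surface terms are gone. The constant $2d/\alpha$ can also be extracted from Proposition~\ref{p:lm} by letting $C\to\infty$. What is new is its optimality, together with the other two constants.

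An individual graphon can have a much smaller coefficient, and for smooth pieces we can compute it. Let
\[\Gamma_j=\{(x,y):a_j\cdot x+b_j\cdot y=c_j\},\qquad j=1,\dots,q,\]
be the distinct hyperplanes spanned by facets of the $A_t$. Say that $\Gamma_j$ is \emph{active at $x$} if, for some $y$, the point $(x,y)$ is interior to $\Omega^2$, lies on $\Gamma_j$ and on no other $\Gamma_i$, and the two one-sided limits of $W$ there differ. Define subspaces $N(x)\subset U(x)\subset\rr^d$ by
\begin{align*}
N(x)&=\operatorname{span}\{a_j:\Gamma_j\text{ is active at }x\},\\
U(x)&=N(x)+\operatorname{span}\big\{\nabla_xW(x,y):y\in\Omega,\ (x,y)\notin\textstyle\bigcup_j\Gamma_j\big\}.
\end{align*}

\begin{theorem}\label{t:smooth}
For every piecewise smooth graphon with polytope domain, $D(W)$ exists and
\[\lim_{n\to\infty}\frac{n\Delta_n}{\log n}=D(W)=\int_\Omega\big(\dim N(x)+\dim U(x)\big)\dd x.\]
Equivalently, $H(G(n,W))=\binom n2\iint h(W)+\big(\tfrac12D(W)+o(1)\big)n\log n$.
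\end{theorem}

Here $W$ may take the values $0$ and $1$, different points may have the same row $W(x,\cdot)$, and the two dimensions may vary with $x$. The formula reflects the classical estimation rates \cite{ih}: a position can be located to within $1/n$ across a jump, and to within $1/\sqrt n$ along a gradient. The main work is to show that the remaining directions contribute nothing, although no constant rank theorem is available. As an example, take $d=2$, $0<\tau<1$ and the degree-corrected geometric graphon $W(x,y)=x_2y_2\mathbf 1\{|x_1-y_1|\le\tau\}$. The formula gives $D(W)=1+2\min\{1,2-2\tau\}$.

In the absence of jumps and degeneracies we can go one term further.

\begin{theorem}\label{t:fisher}
Let $W$ be the restriction to $\Omega^2$ of a $C^\infty$ function, with $0<W<1$ on $\Omega^2$. Suppose that $\delta(x,x')>0$ for $x\ne x'$, and that
\[F(x)=\int_\Omega\frac{\nabla_xW(x,y)\,\nabla_xW(x,y)^{\mathrm T}}{W(x,y)(1-W(x,y))}\dd y\]
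is positive definite for all $x\in\Omega$. Then
\[H(G(n,W))=\binom n2\iint_{\Omega^2}h(W)+\frac{dn}2\log\frac n{2\pi e}+\frac n2\int_\Omega\log\det F(x)\dd x+o(n).\]
\end{theorem}

This covers, for instance, the soft geometric graphon $W(x,y)=p_0e^{-|x-y|^2/r_0^2}$ with $0<p_0<1$. The expansion has the form of the Clarke--Barron formula \cite{cb}. That formula does not apply to the graph directly, since there are $dn$ unknown parameters and they may be identifiable only up to symmetries of $W$. We show that the interaction between nodes contributes only $O(\sqrt{n\log n})$ bits in total, after which the formula can be applied to one node at a time.

\subsection{The Entropy of the Stochastic Block Model}

After deleting empty communities and merging equal rows, we may assume that all $v_i>0$ and that $\Phi$ has distinct rows.

\begin{corollary}\label{c:sbm}
Let $G\sim\mathrm{SBM}(n,v,\Phi)$ have $K\ge2$ communities, and put $\delta_*=\min_{i\ne j}\delta(i,j)>0$. For all $n\ge2$,
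\[nH(v)-\frac{2(K-1)}{\delta_*^2\ln2}\le H(G)-\binom n2\sum_{i,j}v_iv_jh(\Phi_{ij})\le nH(v).\]
More generally, for every graphon, $n\Delta_n/2$ converges to the entropy of the random row $W(X_1,\cdot)\in L^1(\mu)$, taken to be infinite unless its law is purely atomic.
\end{corollary}

The upper bound is the elementary one obtained by encoding the community labels. The lower bound shows that it is exact up to an explicit constant, whereas the bounds in \cite{lm} differ by order $n\log n$. By the second statement, the rate in Proposition~\ref{p:abbe} holds exactly for block models with countably many blocks and $H(v)<\infty$. The example of linear entropy in \cite{hn} is of this kind.

\subsection{The Entropy of the Random Geometric Graph Model}

For $d\ge2$ the RGG does not have polytope domain, but our lemmas still apply.

\begin{corollary}\label{c:rgg}
Let $G\sim\mathrm{RGG}(n,d,\tau)$ with $0<\tau<\sqrt d$. Let $\kappa$ be the volume of the set of $x\in[0,1]^d$ at distance more than $\tau$ from some corner. Then
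\[H(G)\le \kappa dn\log(n-1)+\big(\kappa+h(\kappa)\big)n\qquad(n\ge2),\]
and $H(G)\sim\kappa dn\log n$.
\end{corollary}

For $d=1$ the bound is at most $n\log n+O(n)$, while the one in \cite{lm} has leading term $(1+\sqrt2/4)n\log n$. It is conjectured in \cite{vcb} that Proposition~\ref{p:vcb} is always tight. This is correct for $\tau\le\sqrt d/2$, where $\kappa=1$. It fails for $d\ge2$ and $\tau>\sqrt d/2$. Indeed, with $z$ measured from the center, the squared distance to the farthest corner is
\[|z|^2+\|z\|_1+d/4\le(|z|+\sqrt d/2)^2,\]
with strict inequality off the main diagonals. The sphere $|z|=\tau-\sqrt d/2$ contains interior points of the cube off these diagonals, so $\kappa<1-\beta$.

\section{Numerical Comparison}\label{sec:num}

The example simulated in \cite{lm} has two equally likely communities, with edge probability $0.7$ within and $0.3$ between them. Here $H(v)=1$ and $\delta_*^2=2-4\sqrt{0.21}$, so the constant in Corollary~\ref{c:sbm} is less than $17.3$. Table~\ref{tab} evaluates both sets of bounds from their closed forms.

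\begin{table}
\centering
\caption{Intervals containing $H(G)-\binom n2h(0.3)$, in bits, rounded outward.}\label{tab}
\begin{tabular}{r@{\qquad}c@{\qquad}c}
\toprule
$n$ & Bounds of \cite{lm} & Corollary~\ref{c:sbm}\\
\midrule
20 & $[0,\ 212]$ & $[2.7,\ 20]$\\
100 & $[0,\ 1394]$ & $[82.7,\ 100]$\\
1000 & $[0,\ 18487]$ & $[982.7,\ 1000]$\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Discussion}\label{sec:conc}

The $n\log n$ term in the entropy of a graphon model is governed by the Hellinger dimension of its latent space. This characterizes the graphons for which the rate in \cite{baker,lm} holds, and shows that the rate cannot be improved on the piecewise H\"older class. We have identified the term of order $n$ only for block models and for regular smooth graphons. For a general piecewise smooth graphon, a single edge near a jump can strongly couple the positions of its endpoints, and our proof of Theorem~\ref{t:fisher} does not apply. We leave that term open, as well as graphons that vary with $n$.

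\begin{thebibliography}{99}
\bibitem{abbe} Abbe, E.: Graph compression: The effect of clusters. In: 54th Allerton Conference on Communication, Control, and Computing, pp.~1--8 (2016)
\bibitem{baker} Baker, O., Vippathalla, P.K., Coon, J.P., Dettmann, C.P., Badiu, M.A.: Compression limits of soft random geometric graphs. Preprint, \url{https://people.maths.bris.ac.uk/~macpd/baker/Compression_SRGG.pdf}
\bibitem{cb} Clarke, B.S., Barron, A.R.: Jeffreys' prior is asymptotically least favorable under entropy risk. J. Statist. Plann. Inference 41, 37--60 (1994)
\bibitem{comtet} Comtet, L.: Advanced Combinatorics. Reidel (1974)
\bibitem{cover} Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006)
\bibitem{glaeser} Glaeser, G.: Racine carr\'ee d'une fonction diff\'erentiable. Ann. Inst. Fourier 13, 203--210 (1963)
\bibitem{hn} Hatami, H., Norine, S.: The entropy of random-free graphons and properties. arXiv:1205.3529 (2012)
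\bibitem{ho} Haussler, D., Opper, M.: Mutual information, metric entropy and cumulative relative entropy risk. Ann. Statist. 25, 2451--2492 (1997)
\bibitem{ih} Ibragimov, I.A., Has'minskii, R.Z.: Statistical Estimation: Asymptotic Theory. Springer (1981)
\bibitem{janson} Janson, S.: Graphons, cut norm and distance, couplings and rearrangements. New York J. Math. Monographs 4 (2013)
\bibitem{jvr} Jeon, H.J., Van Roy, B.: Information-theoretic foundations for machine learning. arXiv:2407.12288 (2024)
\bibitem{kd} Kawabata, T., Dembo, A.: The rate-distortion dimension of sets and measures. IEEE Trans. Inform. Theory 40, 1564--1572 (1994)
\bibitem{lassak} Lassak, M.: Covering the boundary of a convex set by tiles. Proc. Amer. Math. Soc. 104, 269--272 (1988)
\bibitem{lm} Loehde-Woolard, C., Meyer, F.G.: Explicit bounds on the entropy of piecewise H\"older graphon models. arXiv:2608.26501 (2026)
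\bibitem{vcb} Vippathalla, P.K., Coon, J.P., Badiu, M.A.: On the entropy of a random geometric graph. In: IEEE ISIT (2026). arXiv:2601.10778
\bibitem{yb} Yang, Y., Barron, A.: Information-theoretic determination of minimax rates of convergence. Ann. Statist. 27, 1564--1599 (1999)
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

We write $\kl(p\|q)$ for the relative entropy, in bits, between Bernoulli laws. The letters $c,C$ denote positive constants that may change from line to line. When $\Omega$ is a box, the \emph{$m$-grid} divides each side into $m$ equal parts, and $Q(x)$ is the cell containing $x$.

\subsection{Reduction to One Node}

Let $X,Y_1,Y_2,\dots$ be independent with law $\mu$. Given these, let $E_1,E_2,\dots$ be independent bits with means $W(X,Y_j)$. Put
\[Z_j=(Y_j,E_j),\qquad Z^k=(Z_1,\dots,Z_k),\qquad J_k=I(X;Z^k).\]
Then $J_0=0$ and $J_k$ is non-decreasing.

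\begin{lemma}\label{l:sand}
$\sum_{k=0}^{n-1}J_k\le\binom n2\Delta_n\le nJ_{n-1}$.
\end{lemma}

\begin{proof}
By the chain rule and independence of the positions,
\begin{equation}\label{eq:chain}
\binom n2\Delta_n=\sum_{i=1}^nI(X_i;G,X_{<i}).
\end{equation}
Keeping only the edges from $i$ to earlier nodes shows that the $i$th term is at least $J_{i-1}$. It is at most $I(X_i;G,X_{<i},X_{>i})$. Given the other positions, the edges not incident to $i$ are independent of $X_i$ and the edges at $i$ jointly. So the last quantity equals $J_{n-1}$. \qed
\end{proof}

Let $M$ be any variable that is independent of $Z^k$ given $X$. Since the $Z_j$ are i.i.d.\ given $(X,M)$,
\begin{equation}\label{eq:side}
J_k\le I(X;M)+I(X;Z^k\mid M)\le I(X;M)+kI(X;E_1\mid Y_1,M).
\end{equation}
For lower bounds we use an inequality of Haussler and Opper \cite{ho}, whose short proof we include.

\begin{lemma}\label{l:ho}
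If $X$ has an arbitrary law $\nu$, the $Y_j$ still having law $\mu$, then
\[I(X;Z^k)\ge-\int\log\Big(\int\big(1-\tfrac12\delta(x,x')^2\big)^k\dd\nu(x')\Big)\dd\nu(x).\]
\end{lemma}

\begin{proof}
Let $p_x$ be the density of $Z^k$ given $X=x$. The posterior of $X$ given $Z^k=z$ has non-negative relative entropy with respect to the law proportional to $\sqrt{p_x(z)}\dd\nu(x)$. Hence
\[I(X;Z^k)\ge-\E\log\int\sqrt{p_{x'}(Z^k)/p_X(Z^k)}\dd\nu(x').\]
Apply Jensen's inequality given $X$, and use $\int\sqrt{p_xp_{x'}}=(1-\delta(x,x')^2/2)^k$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{t:dim}}

\emph{Lower bound.} The increments
\[J_{k+1}-J_k=H(E_{k+1}\mid Y_{k+1},Z^k)-\iint h(W)\]
are non-increasing, because the $Z_j$ are exchangeable and conditioning reduces entropy. Put $\hat p(y)=\E[W(X,y)\mid Z^k]$ and $Y=Y_{k+1}$. Since $\kl\ge\hel^2$,
\[\frac{J_k}k\ge J_{k+1}-J_k=\E\kl\big(W(X,Y)\,\|\,\hat p(Y)\big)\ge\E\hel\big(W(X,Y),\hat p(Y)\big)^2.\]
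Draw $\hat X$ from the posterior of $X$ given $Z^k$, conditionally independently of $X$. Then $I(X;\hat X)\le J_k$. If $\xi,\xi'$ are i.i.d.\ in a Hilbert space, then $\E\|\xi-\xi'\|^2\le2\E\|\xi-a\|^2$ for every fixed $a$. Apply this, given $Z^k$, to $\xi=(\sqrt{W(X,\cdot)},\sqrt{1-W(X,\cdot)})\in L^2(\mu)^2$. We obtain $\E\delta(X,\hat X)^2\le2J_k/k$. So either $J_k>k\eps^2/2$, or $\hat X$ is admissible in the definition of $R(\eps)$ and $J_k\ge R(\eps)$. By Lemma~\ref{l:sand}, $\binom n2\Delta_n\ge(n-k)J_k$, which gives the left side of \eqref{eq:two}.

\emph{Upper bound.} For $s\ge0$ we have
\[2s^2\ln s-s^2+1\le2(1+\ln^+s)(s-1)^2.\]
To see this, note that the right side minus the left vanishes at $s=1$ together with its derivative. Its derivative on $(0,1)$ is $4(s-1-s\ln s)\le0$, and its second derivative on $(1,\infty)$ is $6-4/s-2/s^2\ge0$. Taking $s^2$ to be a likelihood ratio gives the familiar comparison (cf.\ \cite{yb})
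\[\kl(p\|p')\le2\log(e/\eps)\,\hel(p,p')^2\qquad(\eps^2\le p'\le1-\eps^2).\]
Let $\hat X$ be admissible for $R(\eps)$ and independent of $Z^k$ given $X$. Let $p'$ be the point of $[\eps^2,1-\eps^2]$ nearest to $W(\hat X,Y_1)$. By \eqref{eq:hel} and the triangle inequality, $\E\hel(W(X,Y_1),p')^2\le(1+\sqrt2)^2\eps^2\le6\eps^2$. Thus
\[I(X;E_1\mid Y_1,\hat X)\le\E\kl\big(W(X,Y_1)\,\|\,p'\big)\le12\eps^2\log(e/\eps).\]
Now \eqref{eq:side} and Lemma~\ref{l:sand} give the right side of \eqref{eq:two}.

\emph{Limits.} Use the upper bound with $\eps_n^2=1/(n\log n)$. Use the lower bound with $\tilde\eps_n^{\,2}=(\log n)^3/n$ and $k=\lceil n/\log n\rceil$. This gives
\[(1-o(1))\min\{2R(\tilde\eps_n),(\log n)^2\}\le(n-1)\Delta_n\le2R(\eps_n)+O(1).\]
Both $\log(1/\eps_n)$ and $\log(1/\tilde\eps_n)$ are asymptotic to $\frac12\log n$. As $R$ is monotone, the upper and lower limits of $R(\eps)/\log(1/\eps)$ along either sequence are $\uD$ and $\lD$. Dividing by $\log n$ finishes the proof. \qed

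\subsection{Computing the Dimension from Small Balls}

\begin{lemma}\label{l:local}
Let $\Omega$ be a box and let $\varphi\ge0$ be bounded and measurable. The $o(1)$ terms below are as $\eps\to0$ and need not be uniform in $x$.
\begin{enumerate}
\item[(a)] If almost every $x$ has a Euclidean neighborhood $O$ with $|O\cap B(x,\eps)|\le\eps^{\varphi(x)-o(1)}$, then $\lD(W)\ge\int\varphi$.
\item[(b)] Suppose that almost every $x$ satisfies $|B(x,\eps)|\ge\eps^{\varphi(x)+o(1)}$, and also $|B(x,\eps)|\ge c\eps^C$ for all $\eps\le1$, with $c,C$ independent of $x$. Then $\uD(W)\le\int\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use the $m$-grid with $m=\lceil\log k\rceil$, and let $\eps=k^{-1/2}\log k$. We have $J_k\ge I(X;Z^k\mid Q(X))$. Applying Lemma~\ref{l:ho} in each cell gives
\[J_k\ge-d\log m+\int_\Omega-\log\Big(\int_{Q(x)}e^{-k\delta(x,x')^2/2}\dd x'\Big)\dd x.\]
The inner integral is at most $1$. It is also at most $|Q(x)\cap B(x,\eps)|+e^{-(\log k)^2/2}$. Since $Q(x)\subset O$ for large $k$, this is at most $k^{-\varphi(x)/2+o(1)}$. Fatou's lemma gives $\liminf J_k/\log k\ge\frac12\int\varphi$. Now apply Lemma~\ref{l:sand} and Theorem~\ref{t:dim}.

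(b) Let $\hat X$ be uniform on $B(X,\eps)$. The information $I(X;\hat X)$ is at most the mean relative entropy of this conditional law with respect to $\mu$. So $R(\eps)\le-\int\log|B(x,\eps)|\dd x$. Divide by $\log(1/\eps)$ and use the reverse Fatou lemma, which the uniform bound permits. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{t:holder}}

\emph{The bounds.} Take $M=Q(X)$ in \eqref{eq:side}. Lemma~\ref{l:sand} gives
\begin{equation}\label{eq:grid}
\Delta_n\le\frac{2d\log m}{n-1}+2I\big(X;E_1\mid Y_1,Q(X)\big).
\end{equation}
Condition on $Y_1=y$ and on the cell, and suppose that $W(X,y)$ then lies almost surely in $[a,a+s]\subset[0,1]$. Write $E_1=\mathbf 1\{V\le W(X,y)\}$, with $V$ uniform on $[0,1]$ and independent of $X$. The event $V\in(a,a+s]$ has probability $s$ and is independent of $X$. Off this event, $E_1$ is a function of $V$. Hence $I(X;E_1)\le s$. If $\eta\le W\le1-\eta$, then bounding relative entropy by the $\chi^2$-divergence also gives
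\[I(X;E_1)\le\frac{\operatorname{Var}W(X,y)}{\eta(1-\eta)\ln2}\le\frac{s^2}{4\eta(1-\eta)\ln2}.\]

For fixed $y$, the slices $\{x:(x,y)\in A_t\}$ are convex and partition $\Omega$. If the interior of a cell lies in one slice, we may take $s\le\sigma$. Otherwise we take $s\le\rho$. In that case the interior of the cell meets the boundaries of at least two slices, and so the boundary of one of the first $T-1$. As in \cite{lm}, we use Lassak's theorem \cite{lassak}: the boundary of a convex subset of $\Omega$ can be covered by at most $2dm^{d-1}$ closed cells of the $m$-grid. Such a cover includes every cell whose interior meets that boundary. So cells of the second kind have total volume at most $2d(T-1)/m$. Inserting this in \eqref{eq:grid} proves both explicit bounds. The choice $m=\lceil n^{D^*/(2d)}\rceil$ gives $\Delta_n\le D^*\log n/n+O(1/n)$.

\emph{Optimality.} Let $\Omega=[0,1]^d$. By Theorem~\ref{t:dim}, it suffices to find in each class a graphon with $\lD\ge D^*$. Below, $\xi\ne0$ is small and $\xi_i$ is a coordinate of largest modulus.

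For the third class take
\[W(x,y)=\frac12+c_0\sum_{l=1}^d\sum_{k\ge0}2^{-k\alpha}\cos\big(2\pi2^k(x_l-y_l)\big),\]
keeping only $k=0$ if $\alpha=1$. This Weierstrass function is $\alpha$-H\"older, and takes values in $[1/4,3/4]$ for small $c_0>0$. By \eqref{eq:hel} and orthogonality,
\[\delta(x,x+\xi)^2\ge2c_0^2\sum_k4^{-k\alpha}\sin^2(\pi2^k\xi_i)\ge c|\xi|^{2\alpha}.\]
For $\alpha<1$ the last step uses the term with $1/4<2^k|\xi_i|\le1/2$. Lemma~\ref{l:local}(a) gives $\lD\ge d/\alpha$.

For the second class use the same graphon if $\alpha\le1/2$. Otherwise take $W(x,y)=\frac13+\frac1{3d}\sum_l\mathbf 1\{x_l+y_l>1\}$. Here $N(x)=U(x)=\rr^d$ almost everywhere, so $D=2d$ by Theorem~\ref{t:smooth}, whose proof is independent of this one.

For the first class, let $\Lambda_k=(\frac1{k+1},\frac1k)$ and $\chi_k(s)=\operatorname{dist}(s,\rr\setminus\Lambda_k)$. Let $i(k)\in\{1,\dots,d\}$ be congruent to $k$ modulo $d$. Define
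\begin{align*}
g(x,s)&=\sum_{k\ge1}2^{-k\alpha}\chi_k(s)\Big(1+\cos\big(2^kx_{i(k)}+2\pi k(k+1)s\big)\Big),\\
W(x,y)&=(x_1-y_1)_+\,g(x,y_1)+(y_1-x_1)_+\,g(y,x_1).
\end{align*}
For each $s$ at most one term of $g$ is non-zero, and $\chi_k\le1/(2k(k+1))$. So $0\le g\le1/2$, and $g$ is uniformly $\alpha$-H\"older in $x$ and Lipschitz in $s$. Thus $W$ is an $\alpha$-H\"older graphon.

Fix $x$ with $x_1>0$; constants may now depend on $x$. Choose $k$ with $i(k)=i$ and $2^{-d}<2^k|\xi_i|\le1$. For small $\xi$ we have $1/k<x_1/2$. For $y_1\in\Lambda_k$, put $p=W(x,y)$, $p'=W(x+\xi,y)$ and $a=2^{-k\alpha}\chi_k(y_1)$. Then $p,p'\le2a$ and
\[|p-p'|\ge a\Big(x_1\,|\sin(2^{k-1}\xi_i)|\,\big|\sin(\theta+2\pi k(k+1)y_1)\big|-2|\xi|\Big),\]
where $\theta$ does not depend on $y$. The first sine is bounded away from zero. On two thirds of the middle half of $\Lambda_k$, the second sine has modulus at least $1/2$. There $|p-p'|\ge ca$ and $a\ge ck^{-2}2^{-k\alpha}$. Since $(\sqrt p-\sqrt{p'})^2\ge(p-p')^2/(2p+2p')$, we get
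\[\delta(x,x+\xi)^2\ge ck^{-4}2^{-k\alpha}\ge c|\xi|^\alpha/\log^4(1/|\xi|).\]
Lemma~\ref{l:local}(a) gives $\lD\ge2d/\alpha$. \qed

\subsection{Proof of Theorem~\ref{t:smooth}}

Let $\pi(x,y)=x$. The following lemma takes the place of a constant rank assumption.

\begin{lemma}\label{l:flat}
Let $P\subset\rr^d\times\rr^d$ be a compact convex polytope of any dimension. Let $x$ be an interior point of $\pi(P)$ and a Lebesgue density point of a set $S$. Let $O$ be an open ball about $x$. Suppose that $g\in C^\infty(O\times\rr^d)$ vanishes at all points of the relative interior of $P$ that lie over $S\cap O$. Then, for every integer $M\ge1$,
\[|g(x',y')|\le C_M|x'-x|^M\qquad\text{for }(x',y')\in P\text{ with }x'\text{ near }x.\]
\end{lemma}

\begin{proof}
We work in the affine hull of $P$, which $\pi$ maps onto $\rr^d$. Let $z\in P$ lie over $x$. By convexity, the relative interior of $P$ has positive lower density at $z$. The set of points not over $S$ has density zero at $z$. So the zero set of $g$ has positive lower density at $z$.

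Suppose that the Taylor series of $g$ at $z$ had a lowest non-zero homogeneous part $g_j$, of degree $j$. Then $\lambda^{-j}g(z+\lambda\,\cdot)\to g_j$ uniformly on the unit ball as $\lambda\to0$. The zero set of $g_j$ is null, so that of $g$ would have density zero at $z$. Hence $g$ vanishes to infinite order at every such $z$.

Suppose $\pi(P)$ contains the closed ball of radius $r_0$ about $x$. Given $(x',y')\in P$ with $x'\neq x$, join it to a point of $P$ over $x-r_0(x'-x)/|x'-x|$. This segment contains a point $z$ over $x$, at distance at most $\operatorname{diam}(P)|x'-x|/r_0$ from $(x',y')$. Taylor's theorem at $z$ gives the claim, with a uniform constant by compactness. \qed
\end{proof}

\emph{Step 1: a crude bound.} The $\Gamma_j$ include the hyperplanes bounding $\Omega^2$, and they cut $\Omega^2$ into open convex \emph{chambers}. On each chamber $W$ agrees with a smooth function on $\rr^{2d}$. The hyperplanes with $b_j=0$ cut $\Omega$ into finitely many open convex \emph{regions}.

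For $x',x''$ in one region, let $\mathcal Y(x',x'')$ be the set of $y\in\Omega$ for which the segment $[x',x'']\times\{y\}$ meets some $\Gamma_j$. It is covered by $q$ slabs, so $|\mathcal Y(x',x'')|\le C|x'-x''|$. For all other $y$ we have $|W(x',y)-W(x'',y)|\le C|x'-x''|$. By \eqref{eq:hel},
\begin{equation}\label{eq:crude}
\delta(x',x'')^2\le C|x'-x''|.
\end{equation}
Therefore $|B(x,\eps)|\ge c\eps^{2d}$ for $\eps\le1$, uniformly over $x$ in the regions. It remains to verify the pointwise hypotheses of Lemma~\ref{l:local} with $\varphi=\dim N+\dim U$.

\emph{Step 2: coordinates.} Classify the points of the regions by their set of active hyperplanes and by $\dim U$. There are finitely many classes. They are measurable, since activity is an open condition and $\dim U$ is lower semicontinuous. Fix $x$ that is a density point of its class $S$, and that is not on the boundary of $\pi(P)$ for any closed chamber or facet of a chamber $P$. Almost every $x$ qualifies. From now on constants may depend on $x$.

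Write $r=\dim N(x)$ and $r+s=\dim U(x)$. Renumber so that $\Gamma_1,\dots,\Gamma_r$ are active at $x$ and $a_1,\dots,a_r$ form a basis of $N(x)$. Complete this to a basis of $U(x)$ by gradients $\nabla_xW(x,y_i)$, $1\le i\le s$, with each $(x,y_i)$ in a chamber. Define
\[u_j(x')=a_j\cdot(x'-x),\qquad v_i(x')=\frac1{|V_i|}\int_{V_i}\big(W(x',y)-W(x,y)\big)\dd y,\]
where $V_i$ is a ball about $y_i$. If the $V_i$ are small enough, these $r+s$ functions are smooth near $x$ and have independent gradients. Add affine functions $w_1,\dots,w_{d-r-s}$ vanishing at $x$, so that $(u,v,w)$ is a smooth chart near $x$. Take a ball $O$ about $x$ whose closure lies in the domain of the chart and in one region, and such that each $O\times V_i$ lies in one chamber.

\emph{Step 3: balls are not too large.} Let $x'\in O$. By Cauchy--Schwarz and \eqref{eq:hel}, $|v_i(x')|\le C\delta(x,x')$. For $j\le r$, choose a point $(x,y_0)$ witnessing that $\Gamma_j$ is active, and note that $b_j\ne0$. In a small neighborhood of this point, values of $W$ on opposite sides of $\Gamma_j$ differ by at least some $c>0$. After shrinking $O$, the $y$ near $y_0$ for which $(x,y)$ and $(x',y)$ are on opposite sides form a piece of a slab, of volume at least $c|u_j(x')|$. So $|u_j(x')|\le C\delta(x,x')^2$. It follows that
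\begin{equation}\label{eq:small}
|O\cap B(x,\eps)|\le C\eps^{2r+s}.
\end{equation}

\emph{Step 4: flatness.} For $x'\in S\cap O$, the gradients of the $u_j$ and $v_i$ at $x'$ are $r+s$ independent vectors in $U(x')$, so they span it. The coordinate fields $\partial_{w_l}$ are orthogonal to these gradients. Hence $\partial_{w_l}W(x',y)=0$ whenever $x'\in S\cap O$ and $(x',y)$ is in a chamber.

Next let $P$ be a facet shared by two chambers and lying in a hyperplane that is not active at $x$. That hyperplane is not active at any point of $S$. So the difference of the smooth functions on the two chambers vanishes on the relative interior of $P$ over $S$.

Apply Lemma~\ref{l:flat} to the closed chambers and to these facets. Those with $x\notin\pi(P)$ have no points over a neighborhood of $x$ and can be ignored. Fix $0<\gamma<1$, on which constants may now depend, and take $M\ge2/\gamma$. For small $\eps$ and $|x'-x|=O(\eps^\gamma)$ we obtain:
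\begin{enumerate}
\item[(i)] $|\partial_{w_l}W(x',y)|\le C\eps^2$ whenever $(x',y)$ is in a chamber;
\item[(ii)] across a closed facet in an inactive hyperplane, the jump of $W$ at any point over $x'$ is at most $C\eps^2$.
\end{enumerate}

Let $x',x''$ lie in the affine subspace $\{u=0\}$, within $O(\eps^\gamma)$ of $x$. Every active $a_j$ is orthogonal to $x''-x'$. So for almost every $y$, the segment $[x',x'']\times\{y\}$ meets only inactive hyperplanes, each at most once. At a meeting point $z$, the chambers before and after are linked by crossing at most $q$ facets, all of which contain $z$. By (ii), with $x_\lambda=x'+\lambda(x''-x')$,
\begin{equation}\label{eq:seg}
|W(x'',y)-W(x',y)|\le\int_0^1|(x''-x')\cdot\nabla_xW(x_\lambda,y)|\dd\lambda+C\eps^2\,\mathbf 1_{\mathcal Y(x',x'')}(y).
\end{equation}

\emph{Step 5: balls are not too small.} Let $|u|\le\eps^2$, $|v|\le\eps$ and $|w|\le\eps^\gamma$. Let $x^1,x^2,x^3$ be the points with coordinates $(0,0,w)$, $(0,v,w)$ and $(u,v,w)$. We bound the distance from $x$ to $x^3$ in three stages.

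From $x$ to $x^1$, inscribe in the curve $\lambda\mapsto(0,0,\lambda w)$ the polygon with vertices at $\lambda=0,1/k,\dots,1$. Each side, as a vector, equals $k^{-1}\sum_lw_l\partial_{w_l}+O(k^{-2})$, with the fields evaluated at any point of that side. Apply \eqref{eq:seg} to each side and integrate over $y$. By (i) and the bound on $|\mathcal Y|$,
\[\|W(x^1,\cdot)-W(x,\cdot)\|_1\le C\eps^2+O(1/k).\]
Letting $k\to\infty$ and using \eqref{eq:hel} gives $\delta(x,x^1)^2\le C\eps^2$.

From $x^1$ to $x^2$ we use the straight segment, whose length is at most $C_0\eps$. Let $\zeta(y)$ be the distance from $(x^1,y)$ to $\bigcup_j\Gamma_j$, truncated at $1$. The hyperplanes with $b_j=0$ stay at a fixed positive distance, so $|\{\zeta\le\lambda\}|\le C\lambda$ for all $\lambda>0$. By \eqref{eq:seg}, $|W(x^2,y)-W(x^1,y)|\le C\eps$ for almost every $y$. So the $y$ with $\zeta(y)\le2C_0\eps$ contribute at most $C\eps^2$ to $\delta(x^1,x^2)^2$.

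For the other $y$ we use a local form of Glaeser's inequality \cite{glaeser}. Each point $z$ of $[x^1,x^2]\times\{y\}$ is the center of a ball of radius $\zeta/2$ inside a chamber. Let $f$ be $W$ or $1-W$, and let $C_1$ bound the gradient and Hessian of $f$ on the chambers. Moving from $z$ a distance $\lambda=\zeta|\nabla f(z)|/(2C_1)$ against the gradient gives
\[0\le f(z)-\lambda|\nabla f(z)|+\tfrac12C_1\lambda^2\le f(z)-\frac{\zeta|\nabla f(z)|^2}{4C_1}.\]
Hence $\sqrt f$ is Lipschitz along the segment with constant $\sqrt{C_1/\zeta}$. These $y$ therefore contribute at most $C\eps^2\int_{\zeta>2C_0\eps}\zeta^{-1}\dd y\le C\eps^2\log(1/\eps)$.

Finally, $\delta(x^2,x^3)^2\le C\eps^2$ by \eqref{eq:crude}. Altogether,
\[\big|B\big(x,C\eps\sqrt{\log(1/\eps)}\big)\big|\ge c\,\eps^{2r+s+\gamma d}.\]
As $\gamma$ is arbitrary, $|B(x,\eps)|\ge\eps^{2r+s+o(1)}$. Since $2r+s=\dim N(x)+\dim U(x)$, this and \eqref{eq:small} verify both parts of Lemma~\ref{l:local}. Theorem~\ref{t:dim} completes the proof. \qed

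\subsection{Proof of Theorem~\ref{t:fisher}}

We use the following special case of the theorem of Clarke and Barron \cite{cb}. Let $p_x$ be densities with respect to a finite measure, indexed by a compact box containing $\Omega$ in its interior. Suppose they are bounded below by a positive constant, are smooth in $x$ with derivatives of each order bounded, define distinct laws, and have positive definite Fisher information $F(x)$. If $X$ is uniform on $\Omega$ and $Z^k$ is an i.i.d.\ sample from $p_X$, then
\begin{equation}\label{eq:cb}
I(X;Z^k)=\frac d2\log\frac k{2\pi e}+\frac12\int_\Omega\log\det F(x)\dd x+o(1).
\end{equation}
The Fisher information of $(Y_1,E_1)$ is the matrix $F$ of the theorem. By compactness, our hypotheses persist for $x$ in a slightly larger box. So \eqref{eq:cb} holds for $J_k$, and it suffices to prove
\begin{equation}\label{eq:decouple}
0\le nJ_{n-1}-\binom n2\Delta_n=O\big(\sqrt{n\log n}\big).
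\end{equation}

\emph{Step 1: an estimator.} For $x\ne x'$, the functions $(W(x,\cdot)-W(x',\cdot))/|x-x'|$ are uniformly Lipschitz. Their supremum norms are bounded below: this follows from definiteness of $F$ when $x'$ is close to $x$, and from $\delta>0$ and compactness otherwise. So for a fixed sufficiently fine grid, the vector $\theta(x)=(\int_QW(x,y)\dd y)_Q$, indexed by the cells, satisfies $|\theta(x)-\theta(x')|\ge c|x-x'|$.

Put $\hat\theta_Q=k^{-1}\sum_{j\le k}E_j\mathbf 1\{Y_j\in Q\}$, and let $\hat X\in\Omega$ minimize $|\theta(\hat X)-\hat\theta|$. Then $|\hat X-X|\le C|\hat\theta-\theta(X)|$. Given $X$, the vector $\hat\theta$ is an average of $k$ bounded i.i.d.\ vectors with mean $\theta(X)$. Hence
\begin{equation}\label{eq:fourth}
\E|\hat X-X|^4\le Ck^{-2}.
\end{equation}

\emph{Step 2: the dependence created by one edge.} Let $X,X'$ be independent with arbitrary laws on $\Omega$, and let $E$ be a bit with conditional mean $W(X,X')$. We claim that, for all $x_0,x_0'\in\Omega$,
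\begin{equation}\label{eq:edge}
I(X;X'\mid E)\le C\E\big[|X-x_0|^2|X'-x_0'|^2\big],
\end{equation}
where $C$ depends only on $W$. Let $f=W$ if $E=1$, and $f=1-W$ if $E=0$. Write
\[f(x,x')=\frac{f(x,x_0')f(x_0,x')}{f(x_0,x_0')}\,e^{g(x,x')}.\]
The mixed second derivatives of $\ln f$ are bounded, so $|g(x,x')|\le C|x-x_0||x'-x_0'|$. The conditional law of $(X,X')$ given $E$ is $e^g\dd\nu/\!\int e^g\dd\nu$, where $\nu$ is a product probability measure whose density with respect to the prior is at most $C$. Mutual information is at most the relative entropy to any product law, and hence at most $1/\ln 2$ times the $\chi^2$-divergence from it. As $g$ is bounded, this divergence is $\operatorname{Var}_\nu(e^g)/(\int e^g\dd\nu)^2\le C\int g^2\dd\nu$. This proves \eqref{eq:edge}.

\emph{Step 3: summation.} Fix $i=k+1$ with $1\le k<n$. For $j\ge i$ let $S_j=(E_{jl})_{l\le k}$, and let $\hat X_j$ be the estimator of Step 1 computed from $(X_{<i},S_j)$. Put
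\[\mathcal D=\big(X_{<i},\ (S_j)_{j\ge i},\ (E_{ij})_{j>i}\big).\]
This is a function of $(G,X_{<i})$. As in Lemma~\ref{l:sand}, $I(X_i;\mathcal D,X_{>i})=J_{n-1}$. Therefore
\[J_{n-1}-I(X_i;G,X_{<i})\le I(X_i;X_{>i}\mid\mathcal D)=\sum_{j>i}I(X_i;X_j\mid E_{ij},\mathcal C_j),\]
where $\mathcal C_j$ consists of $X_{i+1},\dots,X_{j-1}$ and all entries of $\mathcal D$ except $E_{ij}$.

Given $X_{<i}$, the pair $(X_j,S_j)$ is independent of $X_i$ and the remaining entries of $\mathcal C_j$ jointly. So $X_i$ and $X_j$ are independent given $\mathcal C_j$. Given $(\mathcal C_j,X_i,X_j)$, the bit $E_{ij}$ has mean $W(X_i,X_j)$. Also $\hat X_i$ and $\hat X_j$ are functions of $\mathcal C_j$. Applying \eqref{eq:edge} conditionally, and then Cauchy--Schwarz and \eqref{eq:fourth}, gives
\[I(X_i;X_j\mid E_{ij},\mathcal C_j)\le C\E\big[|X_i-\hat X_i|^2|X_j-\hat X_j|^2\big]\le Ck^{-2}.\]
Thus the $i$th term of \eqref{eq:chain} is within $Cn/k^2$ of $J_{n-1}$. Use this for $k\ge k_0=\lceil\sqrt{n/\log n}\,\rceil$, and use the trivial bound $J_{n-1}=O(\log n)$ for the first $k_0$ terms. The total is $O(n/k_0+k_0\log n)$, which proves \eqref{eq:decouple}. \qed

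\subsection{Proofs of the Corollaries}

\emph{Corollary~\ref{c:sbm}.} Put $b=1-\delta_*^2/2$. We have $J_k\le H(v)$, and Lemma~\ref{l:ho} gives
\[H(v)-J_k\le\sum_iv_i\log\Big(1+\frac{1-v_i}{v_i}\,b^k\Big)\le\frac{(K-1)b^k}{\ln2}.\]
Sum over $k\ge0$ and apply Lemma~\ref{l:sand}.

For a general graphon, $J_k$ increases to $I(X;Z_1,Z_2,\dots)$. The sequence $(Z_j)$ depends on $X$ only through the row $W(X,\cdot)$, and it determines that row almost surely by the law of large numbers. So the limit is the mutual information of the row with itself. This is its entropy if its law is purely atomic, and is infinite otherwise. By Lemma~\ref{l:sand}, $(n-1)\Delta_n/2$ has the same limit. \qed

\medskip
\noindent\emph{Corollary~\ref{c:rgg}.} Here $H(G)=\binom n2\Delta_n$ and $J_k=H(E_1,\dots,E_k\mid Y_1,\dots,Y_k)$. Let $A$ be the set of volume $\kappa$ in the statement. If $X\notin A$, then all $E_j=1$. For $d\ge2$, any $k$ spheres cut $\rr^d$ into at most $2\sum_{i\le d}\binom{k-1}i\le2k^d$ parts \cite[Ch.~I]{comtet}. For $d=1$ there are at most $2k+1$ parts, and the two unbounded ones give the same bits. So, given the $Y_j$, the vector $(E_1,\dots,E_k)$ almost surely takes one of at most $2k^d$ values. Conditioning on whether $X\in A$ gives $J_k\le h(\kappa)+\kappa\log(2k^d)$. Lemma~\ref{l:sand} now gives the upper bound.

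Let $x\in A$ be interior to the cube. The segment from $x$ to its farthest corner crosses the sphere of radius $\tau$ about $x$ at an interior point of the cube. So a cap of this sphere lies in the interior. In polar coordinates about $x$, the sphere about $x+\xi$ lies at radius $\tau+\omega\cdot\xi+O(|\xi|^2)$ in direction $\omega$. The directions in the cap span $\rr^d$, so for small $\xi$,
\[\delta(x,x+\xi)^2\ge c\int_{\mathrm{cap}}|\omega\cdot\xi|\dd\omega-O(|\xi|^2)\ge c|\xi|.\]
Lemma~\ref{l:local}(a) with $\varphi=2d\,\mathbf 1_A$ gives $\lD\ge2d\kappa$. By Theorem~\ref{t:dim}, $H(G)\ge(\kappa d-o(1))n\log n$. \qed

\end{document}
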